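\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\U}{\mathsf U}
\newcommand{\V}{\mathsf V}
\newcommand{\X}{\mathsf X}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Dimension-Free Filtering below the Monte Carlo Cost for a Class of Analytic Piecewise Deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of filtering, to root mean square error $\epsilon$, a piecewise deterministic Markov process whose flow must be computed numerically. The process has $K$ modes and lives in a ball of arbitrary dimension. Its vector fields, jump rates, likelihoods and test function are analytic with uniform bounds, and the likelihoods are bounded below. A function evaluation or vector operation costs one unit. At any fixed time, a deterministic algorithm has cost $K^{\mathcal O(\log(1/\epsilon)/\log\log(1/\epsilon))}$, which is below every power of $1/\epsilon$. If the flows also contract and the switching is uniformly irreducible, a particle filter has cost $\mathcal O(\epsilon^{-2+c/\log K})$ per observation, uniformly in time. No constant depends on the dimension. For $K\ge3$, and classes that contain a simple family of linear models, both results are optimal up to the constants in the exponents. For test functions with only finitely many derivatives, no exponent below $2$ holds in all dimensions.
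\end{abstract}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) follows an ordinary differential equation (ODE) whose right-hand side switches at random times \cite{davis}. A standard example is a neuron, in which the voltage solves an ODE and ion channels open and close at voltage-dependent rates. Given noisy observations at discrete times, one wants the conditional law of the current state, called the filter. It is usually approximated by a particle filter; see \cite{wjg}.

When the ODE has no closed-form solution, discretization adds to the cost. Lemaire, Thieullen and Thomas \cite{ltt} introduced a change of measure under which two discretizations share their jump times. In the absence of data it gives a multilevel estimator with root mean square error (RMSE) $\epsilon$ at cost $\mathcal O(\epsilon^{-2})$. Jasra, Kamatani and Maama \cite{jkm} combined this idea with the multilevel particle filter of \cite{jklz}. They bound the error at a fixed time under an additional convergence hypothesis, and give evidence for a cost of $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. The benchmark in this literature is the Monte Carlo cost $\epsilon^{-2}$.

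Several methods aim below that benchmark. Sequential quasi-Monte Carlo with $S$ particles has error $o(S^{-1/2})$ \cite{gc}, and ordered resampling has variance $\mathcal O(S^{-1-1/d})$ in dimension $d$ \cite{gcw}. Cubature methods control their particle numbers by matching moments on patches of the state space \cite{ll}, or by random branching \cite{co}. For processes with jumps there are quantization schemes \cite{bdd} and cubature schemes \cite{bt,klst}. The closest of these is \cite{klst}, which truncates the number of jumps of a PDMP and integrates over the jump times deterministically. We know of no earlier filter for these models that improves on $\epsilon^{-2}$ by a power that is uniform in $d$.

We determine how far the benchmark can be improved when the model and test function are analytic, there are $K$ modes, the state stays in a ball, and the likelihoods are bounded above and below. These assumptions are stronger than the Lipschitz conditions of \cite{jkm}. They hold for both neuron models of that paper when the applied current is constant. Throughout, write
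\[
b=\log(1/\epsilon),\qquad \ell=b/\log b .
\]
We prove the following, with all constants independent of the dimension.
\begin{itemize}
\item At any fixed time the filter can be computed deterministically at cost $K^{31\ell}=\epsilon^{-o(1)}$, for small $\epsilon$.
\item For contracting flows with uniformly irreducible switching, an online particle filter has RMSE $\epsilon$ at all times, at cost $\mathcal O(\epsilon^{-2+c/\log K})$ per observation.
\item For $K\ge3$ and suitable class constants, every randomized algorithm needs $K^{\ell/7}$ evaluations in the first problem, and has exponent at least $2-28/\log K$ in the second. For test functions of finite smoothness, no exponent below $2$ holds in all dimensions.
\end{itemize}

Our starting point is the likelihood ratio used in \cite{ltt,jkm}. We use it to make the jump times integration variables that do not depend on the state, and then we let those times be complex. Two facts emerge. First, rearranging the time spent in each mode within a short interval has only a second-order effect on the state. The integrand therefore extends to a growing complex domain, and polynomials of degree $\mathcal O(\ell)$ suffice to approximate it. Second, under contraction, the recent jump times of a particle are coordinates for its state. Resampling can preserve moments in these coordinates, and their number does not depend on $d$.

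The resampling step is a randomized Carath\'eodory reduction, as in the cube method \cite{dt}; its deterministic form is the recombination of \cite{ll}. Combining strata with polynomial exactness goes back to \cite{haber}, and truncation at order $\ell$ is familiar from \cite{berry}. Our results are asymptotic complexity statements with large constants. We make no claim of practical speed.

Section \ref{sec:method} describes the model and the algorithms. Section \ref{sec:theory} contains the main theorems, and Section \ref{sec:ex} checks the assumptions for neuron models. The supporting lemmata are proved in the appendix.

\section{Model and Methodology}\label{sec:method}

\subsection{Process}

Let $\U=\{1,\dots,K\}$ with $K\ge2$, and let $|\cdot|$ be any norm on $\mathbb C^d$. Set
\[
\V=\{v\in\mathbb R^d:|v|\le1\},\qquad \V_r=\{z\in\mathbb C^d:\operatorname{dist}(z,\V)<r\},\qquad \X=\U\times\V .
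\]
Let $\mathcal H_r$ be the space of bounded functions on $\U\times\V_r$ that are holomorphic in the second argument and real at real points. Its supremum norm is $\|\cdot\|_r$.

The process $X_t=(U_t,V_t)$ starts from a given $x_0=(u_0,v_0)\in\X$. The component $V_t$ is continuous and solves $\dot V_t=f(U_t,V_t)$. The mode jumps from $u$ to $u'\ne u$ at rate $\lambda_{uu'}(V_t)$. Write $\Lambda(u,v)=\sum_{u'\neq u}\lambda_{uu'}(v)$, and let $\Phi^u_t$ be the flow of $f(u,\cdot)$. The observation at time $k\in\mathbb N$ has likelihood $g_k(X_k)$; the data are fixed. The following assumption holds throughout.

\begin{itemize}
\item[\bf(D1)] There are $r\in(0,1]$ and $M\ge1$ such that, for all $u$ and $k$:
\begin{enumerate}
\item $f(u,\cdot)$ is holomorphic on $\V_r$ and real at real points, $|f|\le M$ there, and $\Phi^u_t(\V)\subseteq\V$ for $t\ge0$.
\item The rates are holomorphic on $\V_r$ and non-negative on $\V$, and $\sum_{u'\neq u}|\lambda_{uu'}|\le M$ on $\V_r$.
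\item $g_k\in\mathcal H_r$, $\|g_k\|_r\le M$, and $g_k\ge1/M$ on $\X$.
\end{enumerate}
\end{itemize}

\subsection{Filter and Skeleton Identity}

A \emph{skeleton} $\omega$ on $[k,n]$ is a path of the mode. It consists of $N=N(\omega)$ jump times $t_1<\dots<t_N$ and modes $w_0,\dots,w_N$, with consecutive modes distinct. The $N+1$ intervals of constancy are its \emph{sojourns}. Given $x=(w_0,v)$, solving the ODE along $\omega$ from $v$ defines a path $X_t$ and a weight
\[
W_{k,n}(x,\omega)=\exp\Big(-\int_k^n\Lambda(X_t)\,dt\Big)\prod_{j=1}^{N}\lambda_{w_{j-1}w_j}(V_{t_j})\prod_{p=k+1}^ng_p(X_p).
\]
Let $d\omega$ be counting measure on $N$ and $w_1,\dots,w_N$, times Lebesgue measure on the ordered jump times. The first two factors of $W_{k,n}$ form the density of the skeleton with respect to $d\omega$. Hence
\begin{equation}\label{eq:Q}
Q_{k,n}\psi(x):=\E\Big[\psi(X_n)\prod_{p=k+1}^ng_p(X_p)\,\Big|\,X_k=x\Big]=\int W_{k,n}(x,\omega)\,\psi(X_n)\,d\omega .
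\end{equation}
The filter is $\pi_n(\varphi)=Q_{0,n}\varphi(x_0)/Q_{0,n}1(x_0)$.

\subsection{Cubature on Skeletons}\label{sec:cub}

Both of our methods use Algorithm \ref{alg:red}. Since $\sum_ic_i=0$ in step 1, the numbers $t_\pm$ are positive and finite. Each pass removes a point, preserves $\sum_iw_i\phi_i$, preserves the expectation of $w$, and costs $\mathcal O(P^3)$. In the \emph{deterministic version} one always takes the first move.

\begin{algorithm}[ht]
Input: weights $w_i\ge0$ and feature vectors $\phi_i\in\mathbb R^P$ with first coordinate $1$.

While more than $P$ weights are positive:
\begin{enumerate}
\item Choose $P+1$ indices of positive weight, and find $c\ne0$ supported on them with $\sum_ic_i\phi_i=0$.
\item Let $t_\pm$ be the largest numbers with $w\pm t_\pm c\ge0$.
\item Replace $w$ by $w+t_+c$ with probability $t_-/(t_++t_-)$, and by $w-t_-c$ otherwise.
\end{enumerate}
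\caption{Balanced Reduction}\label{alg:red}
\end{algorithm}

Fix a duration $T\in\mathbb N$, an initial mode and a small $\epsilon$. Put
\[
N^\star=\lceil2\ell\rceil,\qquad q=\lceil5\ell\rceil,\qquad J=\lceil\sqrt b\,\rceil,\qquad\tau=1/J .
\]
Cut the time interval into $TJ$ \emph{slabs} of length $\tau$. The jumps cut each slab into \emph{pieces}. The \emph{pattern} of a skeleton lists the modes of the successive pieces in each slab. A pattern with $n_i$ jumps in slab $i$ has $d\omega$-mass $\prod_i\tau^{n_i}/n_i!$.

Fix a pattern. If piece $j$ of slab $i$ has mode $u$, write its length as
\[
\tau\,\sigma_{i,u}\,\theta_{i,j}.
\]
Here $\sigma_{i,u}$ is the fraction of the slab spent in mode $u$, and $\theta_{i,j}$ is the share of that time belonging to the piece. Under normalized $d\omega$, the piece lengths in each slab are uniform on a simplex. By the aggregation property of Dirichlet laws, each $\sigma_i$ is Dirichlet on the modes visited, each block of shares for one slab and mode is uniform on a simplex, and all these vectors are independent. We discretize them separately.

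\begin{enumerate}
\item Write each $\sigma_i$ by stick-breaking, as $(B_1,(1-B_1)B_2,\dots)$ with fewer than $K$ independent Beta variables. Replace each Beta law by its $q$-point Gauss rule.

\item The shares have at most $N$ free coordinates, which we add one at a time. A new coordinate is an independent Beta variable multiplied by one minus the sum of the earlier coordinates in its block. Take the product of the current rule with the $q$-point Gauss rule for this variable. Then apply the deterministic version of Algorithm \ref{alg:red}, with features the monomials of degree at most $q$ in the coordinates added so far.
\end{enumerate}
In step 2, a polynomial of degree $q$ in the enlarged set of coordinates has degree at most $q$ in the old coordinates, and at most $q$ in the new Beta variable. By induction, the final rule for $\theta$ is positive and exact to total degree $q$. It has at most $\binom{N+q}{q}$ nodes.

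Multiply the product of these rules by the mass of the pattern, and sum over patterns with $N\le N^\star$. This gives a finitely supported positive measure $\nu$ on skeletons. It depends only on $K,T,\epsilon$ and the initial mode.

For each node of $\nu$ we solve the ODE to accuracy $\epsilon^2$, using Lemma \ref{lem:ode}. This gives an endpoint $\widetilde X\in\X$ and a weight $\widetilde W\ge0$. Our approximation of \eqref{eq:Q} is
\begin{equation}\label{eq:Qt}
\widetilde Q_{k,k+T}\psi(x)=\sum_\omega\nu(\omega)\,\widetilde W(x,\omega)\,\psi(\widetilde X(x,\omega)).
\end{equation}

\subsection{Balanced Particle Filter}

The online method uses $\nu$ with $T=1$, and further parameters $m,G\in\mathbb N$ and $A,h,\alpha>0$. A particle at time $k$ carries a state in $\X$ and a \emph{record}, which consists of its skeletons on the last $\min(k,m)$ unit intervals. Sojourns are counted separately in each unit interval. A record is \emph{short} if it has at most $Am$ sojourns, and \emph{long} otherwise.

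Two short records lie in the same \emph{cell} if, on each unit interval, they have the same sequence of modes and the same integers
\[
\lfloor(N+1)s_j/h\rfloor,\qquad j=0,\dots,N,
\]
where $s_0,\dots,s_N$ are the sojourn lengths on that interval. The features of such a cell are the monomials of degree at most $\alpha m$ in all the sojourn lengths of the record. The long records form one further cell, whose only feature is the constant $1$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Initialize: set $\mu_0=\delta_{x_0}$, with an empty record, and $k=1$.
\item Branching: replace each particle $x$ of $\mu_{k-1}$, of weight $w$, by the children $\widetilde X(x,\omega)$ with weights $w\,\nu(\omega)\widetilde W(x,\omega)$. Update the records. Normalize the weights to obtain $\widehat\mu_k$.
\item Grouping: sort the particles into cells. Divide each cell into groups of mass $1/G$ and at most one lighter group, splitting the weight of a particle where necessary.
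\item Resampling: apply Algorithm \ref{alg:red} independently in each group, with the features of its cell. Call the result $\mu_k$. Increase $k$ by one and return to step 2.
\end{enumerate}
\caption{Balanced Particle Filter}\label{alg:pf}
\end{algorithm}

Algorithm \ref{alg:pf} estimates $\pi_n(\varphi)$ by $\mu_n(\varphi)$. The particles do not depend on $\varphi$.

\section{Theoretical Considerations}\label{sec:theory}

We work in the real-number model. An evaluation of $f$, a rate, a likelihood or $\varphi$ at a real point costs one unit. So does an elementary scalar operation, a uniform random draw, or a sum, scalar multiple or norm in $\mathbb R^d$. For the usual norms, counting scalar operations instead adds a factor $\mathcal O(d)$. One-dimensional Gauss and Chebyshev tables, of size polynomial in $b$, are taken as given.

\begin{theorem}\label{th:fixed}
Assume (D1) and fix $T\in\mathbb N$. There is $\epsilon_0>0$, depending only on $(K,M,r,T)$, with the following property. For $\epsilon<\epsilon_0$ and $\|\varphi\|_r\le1$, a deterministic algorithm computes $\pi_T(\varphi)$ with error at most $\epsilon$ at cost at most
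\[
K^{31\log(1/\epsilon)/\log\log(1/\epsilon)} .
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:Qt} with tolerance $\epsilon'=\epsilon/(4M^T)$, and return $\widetilde Q_{0,T}\varphi(x_0)/\widetilde Q_{0,T}1(x_0)$. Since $Q_{0,T}1\ge M^{-T}$, Lemma \ref{lem:cub} gives
\[
\widetilde Q_{0,T}1(x_0)\ge M^{-T}/2,\qquad|\widetilde Q_{0,T}(\varphi-\pi_T(\varphi))(x_0)|\le2\epsilon'.
\]
The error is therefore at most $\epsilon$. The same lemma bounds the cost by $K^{(30+o(1))\ell}$.
\end{proof}

For long times we need contraction of the flows and uniform irreducibility of the switching.

\begin{itemize}
\item[\bf(A1)] There is $\gamma>0$ such that $\|\exp(t\,\partial_vf(u,v))\|\le e^{-\gamma t}$ for all $(u,v)\in\X$ and $t\ge0$, in the operator norm on $\mathbb C^d$.
\item[\bf(A2)] There are $\underline\lambda>0$ and a strongly connected directed graph on $\U$ such that $\lambda_{uu'}\ge\underline\lambda$ on $\V$ for every edge $(u,u')$, and $\lambda_{uu'}\equiv0$ otherwise.
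\end{itemize}
The contraction may be arbitrarily weak compared with the jump rates and the likelihoods. Define
\[
\kappa=\gamma/2,\qquad r_0=\min\{r/2,\ \gamma r^2/(4M)\},\qquad A=5M+\gamma .
\]
Choose $\alpha\in(0,1]$ with $\alpha\log(e(A+1)/\alpha)\le\kappa/4$, and set
\begin{equation}\label{eq:par}
h=\frac{r_0(1-e^{-\kappa})}{4Me^{\kappa/\alpha}},\qquad a=A\log\big(2eK(1+1/h)\big),\qquad m=\Big\lceil\frac{2b}{a+\gamma}\Big\rceil,\qquad G=\lceil e^{am}\rceil .
\end{equation}

\begin{theorem}\label{th:unif}
Assume (D1) and (A1--A2), and put $\beta_0=2-\gamma/(a+\gamma)$. For small $\epsilon$, Algorithm \ref{alg:pf} with these parameters costs at most $\epsilon^{-\beta_0-o(1)}$ per observation, and
\[
\sup_{n\ge1}\ \sup_{\|\varphi\|_r\le1}\E\big[(\mu_n(\varphi)-\pi_n(\varphi))^2\big]^{1/2}\le C\epsilon\log(1/\epsilon).
\]
Hence, for every $\beta>\beta_0$, RMSE $\epsilon$ is attained at all times at cost $\mathcal O(\epsilon^{-\beta})$ per observation. All constants depend only on $(K,M,r,\gamma,\underline\lambda,\beta)$. Moreover, $\beta_0\le2-c/\log K$ for some $c=c(M,r,\gamma)>0$.
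\end{theorem}

\begin{proof}
The cost bound is Lemma \ref{lem:cost}. The last assertion holds because $A$ and $h$ depend only on $(M,r,\gamma)$.

Fix $n$ and $\varphi$, and let $\Psi_k(\mu)=\mu(Q_{k,n}\varphi)/\mu(Q_{k,n}1)$. Then $\Psi_n(\mu_n)=\mu_n(\varphi)$ and $\Psi_k(\pi_k)=\pi_n(\varphi)$. As in \cite{dg}, for $0\le j<n$,
\[
\mu_n(\varphi)-\pi_n(\varphi)=\Psi_j(\mu_j)-\Psi_j(\pi_j)+\sum_{k=j+1}^n\{\Psi_k(\mu_k)-\Psi_{k-1}(\mu_{k-1})\}.
\]
Take $j=\max(0,n-\lceil C'b\rceil)$ with $C'$ large. The first difference vanishes if $j=0$. Otherwise it is at most $C\epsilon$ by Lemma \ref{lem:forget}, since both terms are averages of $Q_{j,n}\varphi/Q_{j,n}1$.

For the $k$th summand, let
\[
\chi=\frac{Q_{k,n}\big(\varphi-\Psi_{k-1}(\mu_{k-1})\big)}{\inf_\X Q_{k,n}1}.
\]
The summand is at most $|\mu_k(\chi)|$ in modulus. The function $\chi$ is determined by $\mu_{k-1}$, and $\|\chi\|_{r_0}\le C$ by Lemma \ref{lem:harnack}. By construction $\mu_{k-1}(Q_{k-1,k}\chi)=0$. Lemma \ref{lem:cub} shows that the normalizing constant in the branching step is at least $1/(2M)$, and that $|\widehat\mu_k(\chi)|\le C\epsilon$. By Lemma \ref{lem:res}, $\mu_k(\chi)-\widehat\mu_k(\chi)$ has $\mathbb L_2$-norm at most $C\epsilon$.

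There are $\mathcal O(b)$ summands, so Minkowski's inequality gives the error bound. Reducing the tolerance by a logarithmic factor gives RMSE $\epsilon$.
\end{proof}

For the lower bounds, an algorithm may be adaptive and randomized, and may know the model completely. It accesses $\varphi$ by point evaluations, and is charged only for their expected number. Let $\mathcal C$ be the class of all models, in all dimensions and norms, that satisfy (D1) and (A1--A2) with given constants.

Define $\beta^\star$ as the infimum of those $\beta$ for which there is a $C$ with the following property. For every $\epsilon\in(0,1)$, some online algorithm has RMSE at most $\epsilon$ at every time $n$, and expected cost at most $Cn\epsilon^{-\beta}$ up to that time, for all models in $\mathcal C$ and all $\|\varphi\|_r\le1$.

\begin{theorem}\label{th:low}
Let $K\ge3$, $M\ge4$, $r\le1$, $\gamma\le1/2$ and $\underline\lambda\le1/(K-1)$.
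\begin{enumerate}
\item Fix $T\in\mathbb N$. For small $\epsilon$, any algorithm that approximates $\pi_T(\varphi)$ with RMSE $\epsilon$, for all models in $\mathcal C$ and all $\|\varphi\|_r\le1$, needs at least $K^{\ell/7}$ evaluations in the worst case.
\item For some $c=c(M,r,\gamma)>0$,
\[
\frac{c}{\log K}\le2-\beta^\star\le\frac{28}{14+\log(K-1)} .
\]
In particular $0<\beta^\star<2$.
\item Fix $s,T\in\mathbb N$ and $\beta<2$. There is a model in $\mathcal C$ for which no algorithm approximates $\pi_T(\varphi)$ with RMSE $\epsilon$ at cost $\mathcal O(\epsilon^{-\beta})$, uniformly over those $\varphi$ whose derivatives of order $0,\dots,s$ are bounded by $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, apply Lemma \ref{lem:tree} with $k=\lfloor\ell/4\rfloor$. Its error bound is $\exp(-(3+o(1))k\log k)=\epsilon^{3/4+o(1)}$, which exceeds $\epsilon$. So more than $(K-1)^{k-1}/20$ evaluations are needed. Since $K-1\ge K^{0.63}$, this exceeds $K^{\ell/7}$ for small $\epsilon$.

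The first inequality of part 2 is Theorem \ref{th:unif}. For the second, apply Lemma \ref{lem:tree} with $T=k$. We have $k^{3k-1}/(3k-1)!\ge27^{-k}$ and $54e^3<e^7$. Thus an RMSE of
\[
\epsilon_k=c(K)\,k^{-1/2}(K-1)^{-k/2}e^{-7k}
\]
at time $k$ requires $(K-1)^{k-1}/20$ evaluations. If this is at most $Ck\epsilon_k^{-\beta}$ for all $k$, then $\beta(\frac12\log(K-1)+7)\ge\log(K-1)$, as claimed.

Part 3 follows from Lemma \ref{lem:smooth} on taking $d$ large.
\end{proof}

In parts 1 and 2 the dimension of the hard model grows as $\epsilon\to0$. These parts concern guarantees that are uniform in $d$, and do not exclude faster methods in a fixed dimension.

\section{Neuron Models}\label{sec:ex}

In both examples of \cite{jkm}, the mode $u\in\{0,\dots,K-1\}$ counts open potassium channels. It increases at rate $(K-1-u)\alpha_+(V)$ and decreases at rate $u\,\alpha_-(V)$. The functions $\alpha_\pm$ are positive and real analytic, so (A2) holds on any compact voltage interval. The voltage is observed with Gaussian noise. The third part of (D1) therefore holds for any finite data set, and for any bounded infinite data sequence. Theorem \ref{th:unif} does not cover unbounded sequences. Below, time and voltage are rescaled to match Section \ref{sec:method}.

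In the Morris--Lecar model the vector field is analytic, and $[E_K,E_{Ca}]$ is invariant for the parameters of \cite{jkm}. Theorem \ref{th:fixed} applies. The calcium current violates (A1), so Theorem \ref{th:unif} does not.

In the $I_K+I_L$ model with a constant applied current $I$,
\[
f(u,V)=-\bar g_K\frac{u}{K-1}(V-E_K)-\bar g_L(V-E_L)+I .
\]
Any compact interval containing $E_K$ and $E_L+I/\bar g_L$ is invariant, and $\partial_Vf\le-\bar g_L<0$. Both theorems apply.

They also apply to $d$ such compartments joined by currents $\sum_jc_{ij}(V_j-V_i)$ with $c_{ij}\ge0$, since (A1) then holds in the maximum norm. Suppose that the row sums of $(c_{ij})$ are bounded, the number $K$ of joint channel states is fixed, and the rates and observations involve a fixed number of voltages. Then the constants do not depend on $d$.

\appendix
\section{Proofs}

Section \ref{app:pre} fixes conventions. Section \ref{app:cub} analyses the cubature rule, Section \ref{app:stab} proves stability of the filter, and Section \ref{app:res} treats resampling. Section \ref{app:low}, which is independent of the others, gives the lower bounds.

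\subsection{Conventions}\label{app:pre}

The constants $C,c$ may depend on the constants in the assumptions and, in Section \ref{app:cub}, on $T$ and $r'$. Outside Section \ref{app:low} they never depend on $d$, the norm, the time index or $\epsilon$. We use the following consequences of Cauchy's estimates on complex lines.
\begin{itemize}
\item The vector fields, the rates, $\Lambda$ and $g_k$ are Lipschitz on $\V_{r/2}$ with constant $L=2M/r$.
\item Any $\psi\in\mathcal H_{r'}$ is Lipschitz on $\V$ with constant $\|\psi\|_{r'}/r'$.
\item If $F$ is holomorphic and bounded by $F^\star$ on $|\zeta|\le\rho$, with $\rho\ge2$, then its Taylor polynomial of degree $p$ has error at most $2F^\star\rho^{-p-1}$ on $|\zeta|\le1$.
\end{itemize}
We also use complex times. If the ball of radius $\delta$ about $z$ lies in $\V_r$, then $\Phi^u_s(z)$ is defined and holomorphic for complex $|s|<\delta/M$, and $|\Phi^u_s(z)-z|\le M|s|$. Integrals of $\Lambda$ along this flow are taken over the segment $[0,s]$.

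\subsection{Cubature Proofs}\label{app:cub}

The first lemma uses the classical Picard--Chebyshev method \cite{cn}.

\begin{lem}\label{lem:ode}
Fix $T$. Given $x\in\X$ and a skeleton of duration $T$, one can compute the following at cost $C(N+1)b^4$: points of $\V$ within $\epsilon^2$ of $V_t$ at all jump times and integer times, and a non-negative number within $\epsilon^2$ of $\int\Lambda(X_t)\,dt$. Substituting them in $W$ gives $\widetilde W\ge0$ with $|\widetilde W-W|\le C(N+1)M^N\epsilon^2$.
\end{lem}

\begin{proof}
Consider a step of length $\Delta\le r/(8Mj)$ from $v\in\V$ in mode $u$. Let $\mathcal I$ denote interpolation at $j$ Chebyshev nodes of $[0,\Delta]$. Its norm is at most $j$. Starting from $y\equiv v$, apply $j$ times the map
\[
y\mapsto v+\int_0^{\cdot}\mathcal I[f(u,y)](t)\,dt .
\]
This map preserves the set of paths within $r/8$ of $v$, and has Lipschitz constant $\Delta jL\le1/4$ there.

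The function $t\mapsto f(u,\Phi_t^u(v))$ is holomorphic and bounded by $M$ for $|t|<r/M$. Its interpolation error is therefore at most $2M(1+j)8^{-j}$. Thus the last iterate is within $C\Delta4^{-j}$ of the solution. The same bound holds for the error in $\int_0^\Delta\mathcal I[\Lambda(u,y)]$, which we replace by its positive part.

Replacing the endpoint $y$ by $y/\max(1,|y|)$ puts it in $\V$ and at most doubles its error. The flows are $e^{Lt}$-Lipschitz on $\V$, so the global errors are at most $C4^{-j}$. Take $j=\lceil Cb\rceil$. There are $\mathcal O(j+N)$ steps, each of cost $\mathcal O(j^3)$. The bound on $\widetilde W$ follows by changing one factor at a time.
\end{proof}

The next lemma allows piece lengths that are larger than their slab by a factor of order $\tau^{-1/2}$.

\begin{lem}\label{lem:complex}
Fix $T$ and $r'\in(0,r]$. There is $c_0>0$ such that the following holds whenever $R\ge1$ and $R^2\tau\le c_0$. Take $x\in\X$ and a real skeleton of duration $T$. Replace its piece lengths by complex numbers such that:
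\begin{enumerate}
\item in every slab their moduli sum to at most $R\tau$;
\item in all slabs but at most one, the total length assigned to each mode is unchanged.
\end{enumerate}
Then the path stays in $\V_{r'/2}$. Its endpoint and weight are holomorphic in the piece lengths near these values, and $|W|\le M^{N+T}e^{MRT}$.
\end{lem}

\begin{proof}
Let $z_i$ and $v_i$ be the complex and real paths at the end of slab $i$, and let $e_i=|z_i-v_i|$. For small $c_0$ we have $MR\tau\le r'/8$.

Suppose that $e_{i-1}\le r'/8$. During slab $i$ the complex path stays within $MR\tau$ of $z_{i-1}$, and hence in $\V_{r'/2}$. If its pieces have lengths $s_j$ and modes $u_j$, then
\[
\Big|z_i-z_{i-1}-\sum_js_jf(u_j,z_{i-1})\Big|\le LM(R\tau)^2 .
\]
The real path obeys the same estimate. If the totals are unchanged, then for both paths
\[
\sum_js_jf(u_j,\cdot)=\tau\sum_u\sigma_{i,u}f(u,\cdot),
\]
and this function is $L\tau$-Lipschitz. Hence $e_i\le(1+L\tau)e_{i-1}+2LM(R\tau)^2$. In the exceptional slab, $e_i\le e_{i-1}+2MR\tau$. Therefore
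\[
e_i\le e^{LT}(2LMTR^2\tau+2MR\tau),
\]
which is at most $r'/8$ for small $c_0$. This closes the induction. Holomorphy follows by composition, and the bound on $W$ follows from (D1).
\end{proof}

\begin{lem}\label{lem:cub}
Fix $T$ and $r'\in(0,r]$. For all $\epsilon$ below a threshold depending only on $(K,M,r,r',T)$, and all $k$, $x\in\X$, $\psi\in\mathcal H_{r'}$ and $\iota\in\{0,1\}$,
\[
\Big|\sum_\omega\nu(\omega)e^{\iota N}\widetilde W\psi(\widetilde X)-\int e^{\iota N}W_{k,k+T}\,\psi(X_{k+T})\,d\omega\Big|\le\epsilon\|\psi\|_{r'} .
\]
The measure $\nu$ has at most $K^{(9+o(1))\ell}$ nodes. Constructing it and evaluating the sum costs at most $K^{(30+o(1))\ell}$.
\end{lem}

\begin{proof}
Take $\|\psi\|_{r'}=1$. Under both $d\omega$ and $\nu$, the set $\{N=n\}$ has mass at most $(KT)^n/n!$. By Lemma \ref{lem:ode}, the ODE solver contributes an error of at most $C\epsilon^2$. The omitted skeletons contribute at most
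\[
M^T\sum_{n>N^\star}\frac{(eKMT)^n}{n!}=\epsilon^{2+o(1)}.
\]

Put $R=(c_0/\tau)^{1/2}$ and $\rho=(R-1)/2$. Both are of order $b^{1/4}$. Fix a pattern with $n$ jumps. Regard the integrand $F$ as a function of $\theta$ and of the stick-breaking variables of the $\sigma_i$. Let $F^\star=e^nM^{n+T}e^{MRT}$.

First let one stick-breaking variable $B$ be complex, with $|B|\le\rho$, and keep all other variables real. This affects one slab only. In that slab $\sigma(B)=\sigma(0)+B(\sigma(1)-\sigma(0))$, whose entries have moduli summing to at most $1+2\rho=R$. By Lemma \ref{lem:complex}, $F$ is holomorphic in $B$ and bounded by $F^\star$. On $[0,1]$ it is therefore within $2F^\star\rho^{-q}$ of a polynomial in $B$ of degree $q$.

Next fix real $\sigma$ and a reference vector of shares $\theta^0$. For real shares $\theta$, consider $\theta^0+\zeta(\theta-\theta^0)$ with $|\zeta|\le\rho$. Every block still sums to one, and its moduli sum to at most $R$. So Lemma \ref{lem:complex} applies again. The coefficient of $\zeta^j$ in $F$ is a homogeneous polynomial of degree $j$ in $\theta-\theta^0$. Setting $\zeta=1$ shows that $F$ is uniformly within $2F^\star\rho^{-q}$ of a polynomial in $\theta$ of total degree $q$.

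Now replace the laws of the stick-breaking variables, and that of $\theta$, by their rules, one at a time. Each rule is a probability measure that is exact to degree $q$. Each replacement thus changes the mean of $F$ by at most $4F^\star\rho^{-q}$. Summing over patterns gives an error of at most
\[
4(TJK+1)M^Te^{MRT}e^{eKMT}\rho^{-q}=\epsilon^{5/4+o(1)} .
\]
The three errors total less than $\epsilon$ for small $\epsilon$.

There are at most $(N^\star+1)^{TJ}K^{N^\star}=K^{(2+o(1))\ell}$ patterns. Each has at most $q^{TJK}=e^{o(\ell)}$ nodes for $\sigma$, and at most $P_0=2^{N^\star+q}\le K^{7\ell+2}$ nodes for $\theta$. The reductions cost $\mathcal O(N^\star qP_0^4)$ per pattern. These bounds and Lemma \ref{lem:ode} give the remaining claims.
\end{proof}

\subsection{Stability Proofs}\label{app:stab}

Assume (A1--A2) in this section and the next. We pass from a Harnack inequality to forgetting by the route of \cite{csv}, which is of the weak Harris type \cite{hms}. We give full proofs because we need state-dependent rates, varying likelihoods and complex initial conditions.

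Let $v\in\V$, and suppose that $z\in\V$ or $|z-v|<r_0$. Then
\begin{equation}\label{eq:contr}
|\Phi^u_t(z)-\Phi^u_t(v)|\le e^{-\kappa t}|z-v|,\qquad t\ge0 .
\end{equation}
Indeed, for $|y|\le r_0$, Cauchy's estimates give
\[
|f(u,v+y)-f(u,v)-\partial_vf(u,v)y|\le2M|y|^2/r^2\le\kappa|y|.
\]
By (A1), the upper right derivative of the distance between the two solutions is at most $-\kappa$ times that distance. This proves \eqref{eq:contr} for $|z-v|<r_0$. For $z\in\V$, subdivide the segment from $v$ to $z$.

Fix $n$ and write $Z_k=Q_{k,n}1$. For $x=(u,v)\in\X$, let $\E_{k,x}$ denote expectation over skeletons with density $W_{k,n}(x,\omega)/Z_k(x)$. This is their law given $X_k=x$ and the observations. Let $N_j$ count the jumps in $(k+j-1,k+j]$. For $z$ as above, put
\[
\eta=|z-v|\le2,\qquad\mathcal R=\frac{W_{k,n}((u,z),\omega)}{W_{k,n}((u,v),\omega)},\qquad\Sigma=\sum_{j=1}^{n-k}e^{-\kappa j}(1+N_j).
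\]
Skeletons that leave the graph in (A2) have weight zero from every starting point, and are ignored. By \eqref{eq:contr} and the lower bounds on the rates and likelihoods, the $j$th unit interval contributes $N_j+2$ factors of the form $1+\mathcal O(\eta e^{-\kappa j})$ to $\mathcal R$. Hence, for a constant $C_0$,
\begin{equation}\label{eq:R}
|\mathcal R-1|\le e^{C_0\eta\Sigma}-1,\qquad\text{and}\qquad\mathcal R\ge e^{-C_0\eta\Sigma}\quad\text{if }z\in\V .
\end{equation}
The second bound follows by exchanging $z$ and $v$.

\begin{lem}\label{lem:harnack}
Uniformly in $k\le n$ and $x\in\X$,
\[
\sup_\X Z_k\le C\inf_\X Z_k,\qquad\E_{k,x}[e^{2C_0\Sigma}]\le C .
\]
Moreover, $Q_{k,n}$ maps $\mathcal H_{r_0}$ to itself, and $\|Q_{k,n}\psi\|_{r_0}\le C\|\psi\|_{r_0}\inf_\X Z_k$.
\end{lem}

\begin{proof}
Let $H=\max_{k\le n}(\sup Z_k/\inf Z_k)$, which is finite by (D1). Given the past, the conditioned law of the skeleton on $(p-1,p]$ has density
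\begin{equation}\label{eq:dens}
\frac{g_p(X_p)Z_p(X_p)}{Q_{p-1,p}Z_p(X_{p-1})}\in\big[(M^2H)^{-1},\,M^2H\big]
\end{equation}
with respect to the unconditioned law. Under the latter, the number of jumps is stochastically dominated by a Poisson variable of mean $M$. For every $t>0$, Jensen's inequality gives
\[
\E_{k,x}[N_j]\le t^{-1}\log\E_{k,x}[e^{tN_j}]\le t^{-1}\{\log(M^2H)+Me^t\}.
\]
Taking $t=4C_0/(e^\kappa-1)$, we obtain $2C_0\E_{k,x}[\Sigma]\le C_1+\frac12\log H$, where $C_1$ does not depend on $H$. By \eqref{eq:R} and Jensen's inequality,
\[
\frac{Z_k(u,z)}{Z_k(u,v)}=\E_{k,x}[\mathcal R]\ge e^{-C_1}H^{-1/2},\qquad v,z\in\V .
\]

By (A2), from any state the unconditioned process is in any prescribed mode one time unit later with probability at least some $p_0>0$. Thus, for $k<n$,
\[
M^{-1}p_0e^{-C_1}H^{-1/2}\sup Z_{k+1}\le Z_k\le M\sup Z_{k+1}.
\]
It follows that $H\le M^2p_0^{-1}e^{C_1}H^{1/2}$, and so $H\le C$.

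Now \eqref{eq:dens} bounds the conditional mean of $\exp(2C_0e^{-\kappa j}N_j)-1$, given the past, by $Ce^{-\kappa j}$. Successive conditioning proves the second claim.

Finally, for $z\in\V_{r_0}$ choose $v\in\V$ with $|z-v|<r_0$. By \eqref{eq:contr}, the path from $z$ stays in $\V_{r_0}$. The integrand in \eqref{eq:Q} is holomorphic in $z$ and, for fixed $k,n$, is dominated by a multiple of $M^N$. So the integral is holomorphic. By \eqref{eq:R},
\[
|Q_{k,n}\psi(u,z)|\le Z_k(u,v)\,\E_{k,x}[|\mathcal R|]\,\|\psi\|_{r_0}\le C\|\psi\|_{r_0}\inf_\X Z_k .\qedhere
\]
\end{proof}

Write $\osc\psi=\sup_\X\psi-\inf_\X\psi$, and let $\Lip\psi$ be the largest Lipschitz constant on $\V$ of the functions $\psi(u,\cdot)$.

\begin{lem}\label{lem:forget}
If $\|\varphi\|_r\le1$, then $\osc(Q_{k,n}\varphi/Q_{k,n}1)\le Ce^{-c(n-k)}$.
\end{lem}

\begin{proof}
For $k\le l\le n$, let $\Pi_{k,l}\psi(x)=\E_{k,x}[\psi(X_l)]$. These Markov kernels compose, and $\Pi_{k,n}\varphi=Q_{k,n}\varphi/Q_{k,n}1$.

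Take $x=(u,v)$ and $x'=(u,z)$ in $\X$. The conditioned skeleton law from $x'$ has density $\overline{\mathcal R}=\mathcal R/\E_{k,x}[\mathcal R]$ with respect to that from $x$. By \eqref{eq:R}, Lemma \ref{lem:harnack} and convexity of the exponential, $\E_{k,x}|\overline{\mathcal R}-1|\le C\eta$. Also
\[
\E_{k,x}[\overline{\mathcal R}\wedge1]\ge H^{-1}\E_{k,x}[e^{-2C_0\Sigma}]\ge c .
\]
The total variation distance between the two laws is thus at most $\min(C_2\eta,1-c)$. Together with \eqref{eq:contr}, this gives
\begin{equation}\label{eq:two}
|\Pi_{k,l}\psi(x)-\Pi_{k,l}\psi(x')|\le\min(C_2\eta,1-c)\osc\psi+\eta e^{-\kappa(l-k)}\Lip\psi .
\end{equation}

By \eqref{eq:dens}, the kernel $\Pi_{k,k+1}$ gives mode $1$ a probability of at least $p_0/(M^2H)$ from every state. On this part, apply \eqref{eq:two} at time $k+1$. For $l>k$ and some $c_1\in(0,1)$ we obtain
\begin{align*}
\osc\Pi_{k,l}\psi&\le(1-c_1)\osc\psi+2e^{-\kappa(l-k-1)}\Lip\psi,\\
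\Lip\Pi_{k,l}\psi&\le C_2\osc\psi+e^{-\kappa(l-k)}\Lip\psi .
\end{align*}
When $l-k$ is a sufficiently large constant, $\Pi_{k,l}$ therefore contracts the seminorm $\osc+\frac{c_1}{2C_2}\Lip$ by the factor $1-c_1/2$. Iterate backwards from $n$. The remaining steps do not increase the oscillation.
\end{proof}

\subsection{Resampling Proofs}\label{app:res}

\begin{lem}\label{lem:cell}
Let $\chi\in\mathcal H_{r_0}$. On each cell of short records there is a linear combination of the features that differs from $\chi$, at every particle of the cell, by at most $C\|\chi\|_{r_0}(e^{-\kappa m}+\epsilon^2)$.
\end{lem}

\begin{proof}
The sequence of modes is fixed within the cell. Let $Y(s)$ be the exact endpoint obtained by following these modes from $v_0$ with sojourn lengths $s$. By \eqref{eq:contr}, the continuous state of a particle with lengths $s$ is within $2e^{-\kappa m}+\epsilon^2/(1-e^{-\kappa})$ of $Y(s)$. The first term accounts for its state at the start of the record, which is $v_0$ itself if $k\le m$. The second accounts for the solver. It remains to approximate $\chi(u,Y(s))$, where $u$ is the final mode.

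Fix a reference $s^0$ in the cell and put $\rho=e^{\kappa/\alpha}\ge2$. On each unit interval, $\sum_j|s_j-s_j^0|\le h$. For $|\zeta|\le\rho$, define $Y(s^0+\zeta(s-s^0))$ by using, in the $j$th sojourn, the map
\[
\Phi^{w_j}_{\zeta(s_j-s^0_j)}\circ\Phi^{w_j}_{s_j^0}.
\]
At $\zeta=1$ this gives $Y(s)$.

Compare this path with the reference path, for which $\zeta=0$. The real flows contract by \eqref{eq:contr}, and the complex flows add a displacement of at most $M\rho h$ per unit interval. A distance $\delta$ at the start of an interval thus becomes at most $e^{-\kappa}\delta+M\rho h$ at its end, and is at most $\delta+M\rho h$ in between. By \eqref{eq:par} and induction, the distance never exceeds $2M\rho h/(1-e^{-\kappa})=r_0/2$.

So $\chi(u,Y(s^0+\zeta(s-s^0)))$ is holomorphic and bounded by $\|\chi\|_{r_0}$ for $|\zeta|\le\rho$. Its Taylor polynomial of degree $\lfloor\alpha m\rfloor$, evaluated at $\zeta=1$, is a polynomial in $s$ of at most that degree. The error is at most $2\|\chi\|_{r_0}\rho^{-\alpha m}=2\|\chi\|_{r_0}e^{-\kappa m}$.
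\end{proof}

\begin{lem}\label{lem:res}
Let $\chi$ be determined by the algorithm up to time $k-1$, with $\|\chi\|_{r_0}\le1$. For small $\epsilon$,
\[
\E[(\mu_k(\chi)-\widehat\mu_k(\chi))^2]\le C\epsilon^2 .
\]
\end{lem}

\begin{proof}
We first bound the mass of the long records. Let $j=k-\min(k,m)$, and let $S_p$ count the sojourns of a particle in $(j,p]$. For $j\le p\le k$, this is a function of its record at time $p$. By Lemma \ref{lem:cub} and Poisson domination,
\[
\sum_\omega\nu(\omega)\widetilde W\ge\frac1{2M},\qquad\sum_\omega\nu(\omega)e^{N+1}\widetilde W\le e(Me^{(e-1)M}+1)\le2eMe^{2M}.
\]
Since $4eM^2e^{2M}\le e^{5M}$, we have $\widehat\mu_p(e^{S_p})\le e^{5M}\mu_{p-1}(e^{S_{p-1}})$. Resampling preserves expectations, so $\E[\widehat\mu_k(e^{S_k})]\le e^{5Mm}$. Markov's inequality gives
\[
\E[\widehat\mu_k(\text{long})]\le e^{(5M-A)m}=e^{-\gamma m}.
\]

Now condition on the algorithm up to time $k-1$. This determines $\chi$, $\widehat\mu_k$ and the groups. The resampling errors of different groups are independent and centred. The features are preserved exactly. By Lemma \ref{lem:cell}, a short group of mass $w\le1/G$ therefore has error at most $Cw(e^{-\kappa m}+\epsilon^2)$. A long group has error at most $2w$. Summing the variances and taking expectations gives
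\[
\E[(\mu_k(\chi)-\widehat\mu_k(\chi))^2]\le\frac CG(e^{-\gamma m}+\epsilon^4)\le C(e^{-(a+\gamma)m}+\epsilon^4)\le C\epsilon^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cost}
Each time step of Algorithm \ref{alg:pf}, including the evaluation of $\mu_k(\varphi)$, costs at most $\epsilon^{-\beta_0-o(1)}$.
\end{lem}

\begin{proof}
Consider records with $S$ sojourns. There are at most $2^S$ ways to distribute the sojourns among the unit intervals, and at most $K^S$ choices of modes. An interval with $j$ sojourns has $j$ non-negative integer labels with sum at most $j/h$. The number of choices for these labels is
\[
\binom{j+\lfloor j/h\rfloor}{j}\le(e(1+1/h))^j .
\]
Summing over $S\le Am$, there are at most $2e^{am}+1$ cells. Hence there are at most $4G$ groups. By the choice of $\alpha$, the number of features of a cell is at most
\[
P=\binom{\lfloor Am\rfloor+\lfloor\alpha m\rfloor}{\lfloor\alpha m\rfloor}\le\big(e(A+1)/\alpha\big)^{\alpha m}\le e^{\kappa m/4}.
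\]

So each $\mu_k$ has at most $4GP$ particles. By Lemma \ref{lem:cub}, each particle has $\epsilon^{-o(1)}$ children, and grouping adds at most $G$ copies. For each child, solving the ODE, sorting and computing features costs $Pb^{\mathcal O(1)}$. Removing it costs $\mathcal O(P^3)$. The total is at most
\[
GP^4\epsilon^{-o(1)}\le e^{(a+\kappa)m}\epsilon^{-o(1)}=\epsilon^{-(2a+\gamma)/(a+\gamma)-o(1)}=\epsilon^{-\beta_0-o(1)}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}\label{app:low}

We use a Gaussian form of Bakhvalov's averaging argument \cite{bakh}. A test function is called admissible if it belongs to the class under consideration.

\begin{lem}\label{lem:gauss}
Let $\pi$ be a probability measure. Suppose that $\sum_{i=1}^I\xi_i\varphi_i$ is admissible whenever $\max_i|\xi_i|\le1$. Suppose also that $(\pi(\varphi_i))_i$ has Euclidean distance at least $\delta$ from every subspace spanned by at most $n_0$ vectors of the form $(\varphi_i(x))_i$. Then an algorithm that uses at most $n_0/10$ evaluations in expectation, on each admissible function, has worst-case RMSE at least $\delta/(20\sqrt{\log(200I)})$.
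\end{lem}

\begin{proof}
Let the $\xi_i$ be independent centred Gaussians of variance $t^2=1/(2\log(200I))$. The resulting function is admissible with probability at least $0.99$. Suppose the worst-case RMSE is $\epsilon$. By Markov's inequality, with probability at least $0.88$ the algorithm stops within $n_0$ evaluations and has error at most $10\epsilon$.

Stop the algorithm after at most $n_0$ evaluations, and condition on its internal randomness and on the answers. Each query is a linear functional of $\xi$ determined by the earlier answers. So the component of $\xi$ orthogonal to the queries retains its Gaussian law. The target is then Gaussian with standard deviation at least $t\delta$. The probability of an error at most $10\epsilon$ is therefore at most $20\epsilon/(\sqrt{2\pi}\,t\delta)$. Comparing the two bounds proves the claim.
\end{proof}

Both examples below use the $\mathbb L_1$-norm, $x_0=(1,0)$, $g_k\equiv1$ and $\lambda_{uu'}\equiv1/(K-1)$. Their vector fields have the form
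\[
f(u,v)=-v+\tfrac12(\mathcal S_uv+y_u),\qquad\|\mathcal S_u\|\le1,\quad|y_u|\le1 .
\]
Then (A1) holds with $\gamma=1/2$. The ball is invariant by variation of constants, and $|f|\le4$ on $\V_1$. So these models belong to the class $\mathcal C$ of Theorem \ref{th:low}.

\begin{lem}\label{lem:tree}
Let $k,T\in\mathbb N$ and $D=(K-1)^{k-1}$. There is a model in $\mathcal C$ with the following property. Any algorithm for $\pi_T(\varphi)$ that uses at most $D/20$ evaluations in expectation has worst-case RMSE, over $\|\varphi\|_r\le1$, of at least
\[
\frac{2^{-k}e^{-3T}\,T^{3k-1}}{80\,(3k-1)!\,\sqrt{2D\log(200D^2)}} .
\]
\end{lem}

\begin{proof}
Index the coordinates by the words $w=w_1\cdots w_j$ over $\U$ with $1\le j\le k$, $w_1=1$ and consecutive letters distinct. With the convention $v_\emptyset=1$, set
\[
f_w(u,v)=-v_w+\tfrac12\mathbb I_{\{u=w_j\}}v_{w_1\cdots w_{j-1}} .
\]
This has the stated form. There are $D$ words of length $k$, and for each of them
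\[
V_{T,w}=2^{-k}\int_{0<t_1<\dots<t_k<T}e^{-(T-t_1)}\prod_{j=1}^k\mathbb I_{\{U_{t_j}=w_j\}}\,dt .
\]

Suppose the mode path has exactly $k$ sojourns, with lengths $s_1,\dots,s_k$ and modes spelling $w$. Then $V_{T,w}\ge2^{-k}e^{-T}\prod_js_j$. All other coordinates of length $k$ vanish, because successive letters of a word must come from different sojourns.

These events are disjoint for different $w$, and on each of them the skeleton has density $e^{-T}/D$. The $D\times D$ matrix $\Gamma=(\E[V_{T,w}V_{T,w'}])_{w,w'}$ therefore dominates $\delta_0$ times the identity, where
\[
\delta_0=\frac{4^{-k}e^{-3T}}{D}\int_{\substack{s_j\ge0\\ s_1+\dots+s_k=T}}\prod_{j=1}^ks_j^2\;ds_1\cdots ds_{k-1}=\frac{2^{-k}e^{-3T}\,T^{3k-1}}{D\,(3k-1)!}.
\]

Apply Lemma \ref{lem:gauss} to the $D^2$ functions $\varphi_{ww'}(u,v)=v_wv_{w'}/4$. A combination with coefficients in $[-1,1]$ is bounded by $|v|^2/4\le1$ on $\V_1$, so it is admissible. Each evaluation vector is a matrix of rank at most one. A matrix in the span of at most $D/2$ of them has a kernel of dimension at least $D/2$. Its Frobenius distance from $\Gamma/4$ is thus at least $\delta_0\sqrt{D/2}/4$. Taking this as $\delta$, with $n_0=D/2$, gives the result.
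\end{proof}

\begin{lem}\label{lem:smooth}
Let $d,s,T\in\mathbb N$. There is a $d$-dimensional model in $\mathcal C$ for which the cost $\mathcal O(\epsilon^{-\beta})$, over the test functions in part 3 of Theorem \ref{th:low}, requires $\beta\ge2d/(d+2s)$.
\end{lem}

\begin{proof}
Take $f_1(u,v)=-v_1+\frac12\mathbb I_{\{u=1\}}$ and $f_j(u,v)=-v_j+\frac12v_{j-1}$ for $2\le j\le d$. Then
\[
V_{T,j}=2^{-j}\int_0^Te^{-(T-t)}\frac{(T-t)^{j-1}}{(j-1)!}\,\mathbb I_{\{U_t=1\}}\,dt .
\]
Consider paths that alternate between modes $1$ and $2$ and jump at times $t_1<\dots<t_d$. The Jacobian of $(t_1,\dots,t_d)\mapsto V_T$ is a Vandermonde matrix in the $T-t_i$, up to non-zero row and column factors. The map is therefore a local diffeomorphism. So the law of $V_T$ dominates a positive multiple of Lebesgue measure on some cube.

Divide this cube into $I=p^d$ equal subcubes. Place in each a smooth non-negative bump $\varphi_i$ of height $cp^{-s}$, where $c$ may now depend on $d,s,T,K$. For small $c$, all combinations with coefficients in $[-1,1]$ are admissible. Also $\pi_T(\varphi_i)\ge c'I^{-1-s/d}$.

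Each evaluation vector has at most one non-zero entry. Lemma \ref{lem:gauss} thus applies with $n_0=I/2$ and $\delta=c'I^{-1/2-s/d}/\sqrt2$. Letting $p\to\infty$ gives $\beta(1/2+s/d)\ge1$.
\end{proof}

\end{document}
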